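\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\def\QED{\hfill $\Box$\par\vskip 5 pt}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dv}{\operatorname{div}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large \bf Descent Trajectories in Relative Optimization}

\vspace{5pt}

{\Large \bf and the Parity of Dimension}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask whether a system can be brought to equilibrium by short moves, each of which is profitable according to the estimate available at the current state. No potential or monotonicity is assumed. For linear estimates and free moves, we prove that continuity and the usual coercivity condition guarantee this if and only if the dimension $n$ is odd. An exact solution is then reached from any state in finitely many moves. Under a barrier type boundary condition, $n(32d/r)^{(n+5)/2}$ moves suffice for every continuous mapping, where $d$ is the diameter of the state set and $r$ is the trust radius. The exponent cannot be reduced below $(n+1)/2$. We also describe the obstruction in even dimensions and find the order of the accuracy attainable under quadratic move costs. As an application, small price changes that raise the value of the current excess demand can reach an equilibrium of every exchange economy exactly when the number of goods is even.

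\medskip
\noindent{\bf Key words:} Relative optimization, variational inequalities, descent trajectories, topological degree, price adjustment.
\end{abstract}


\section{Introduction}\label{sc:1}

A system that can evaluate only the states close to its current one has to look for a state which is optimal from its own point of view. Konnov \cite{Kon19,Kon20} called such problems relative optimization problems. He wrote them in the quasi-equilibrium form
\begin{equation}\label{eq:1.1}
f(x^{*},y)\geq 0 \quad \forall y\in D(x^{*}),
\end{equation}
where $D(x)$ is the trust region at a state $x$ and $f(x,y)$ is the estimate, made at $x$, of the pure expenses of the move $(x\to y)$. In \cite{Kon20} he also posed the dynamic problem of reaching a solution of (\ref{eq:1.1}) from a given state by moves with $f\leq 0$. Fixed point theorems tell us when an equilibrium exists. The dynamic problem asks whether the system can get there.

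The known positive answers rest on special structure. In \cite{Kon20}, the move costs asymptotically cover the utility over-estimates, so that the true utility serves as a potential. A potential also underlies the worthwhile moves of \cite{AS06} and the equilibrium versions of Ekeland's principle; see e.g. \cite{BKP05,CG16}. For a monotone variational inequality, one can follow the segment that leads to a solution. Improvement paths in continuous games were found for particular classes \cite{FM01,DM06}, whereas the paths of \cite{YAPY24} exist in all finite games but admit unprofitable moves. In general, the natural adjustment process may cycle \cite{Sca60}, and globally convergent processes such as that of \cite{Sma76} do not require their moves to be profitable.

In this paper, we solve the dynamic problem without such structure for the basic class
$$
f(x,y)=\ip{g(x)}{x-y},
$$
where $g$ is continuous and coercive on a convex set in $\R^{n}$. This is the variational inequality with the mapping $-g$. The answer turns out to depend on the parity of $n$. If $n$ is odd, an exact solution can be reached from every state by finitely many strictly profitable moves, however small the trust regions are. If $n$ is even, it may be impossible even to approach a solution, but only when $g$ is normal to the whole boundary of some convex body. For odd $n$ and a barrier type boundary condition, we bound the necessary number of moves independently of $g$ and determine the exponent of this bound to within an additive constant. We then admit nonlinear estimates and move costs, and give applications to price adjustment and games.

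The proofs start from the boundary of the reachable set, as in McKelvey's study of voting cycles \cite{McK79}. They also use the index sum formula, which is familiar in equilibrium theory from \cite{Die72}. The new point is that the unreachable states split into convex pieces, none of which can have a negative index.


\section{Problem Formulations and Assumptions}\label{sc:2}

We recall the model of \cite{Kon20}. At a state $x\in X$, the system knows a trust region $D(x)\ni x$, together with a utility estimate $\varphi(x,y)$ and a move cost $c(x,y)\geq 0$ for each $y\in D(x)$. Its true utility is $u(x)=\varphi(x,x)$, and
$$
f(x,y)=\varphi(x,x)+c(x,y)-\varphi(x,y).
$$

\noindent{\bf Problem (P1)} {\em Find a state $x^{*}\in X$ that satisfies (\ref{eq:1.1}).}

\medskip
\noindent{\bf Problem (P2)} {\em Given $x^{0}\in X$, find a sequence with $x^{k+1}\in D(x^{k})$ and $f(x^{k},x^{k+1})\leq 0$ which either ends at a solution of {\bf (P1)}, or has limit points, all of them solutions of {\bf (P1)}.}
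\medskip

We call $(x\to y)$ a {\em descent move} if $y\in D(x)$ and $f(x,y)<0$. A sequence of such moves is a {\em descent trajectory}. We denote by $B$ the open Euclidean unit ball and by $\pi_{Q}$ the projection onto a set $Q$, and we put $[\alpha]_{+}=\max\{\alpha,0\}$. Our main assumptions are as follows.

\medskip
\noindent{\bf (A1)} {\em The set $X\subseteq\R^{n}$ is nonempty, open and convex, $g:X\to\R^{n}$ and $r:X\to(0,\infty)$ are continuous, and $D(x)=\{y\in X \mid \|y-x\|<r(x)\}$.}

\medskip
\noindent{\bf (A2)} {\em The estimates are linear and the moves are free: $\varphi(x,y)=u(x)+\ip{g(x)}{y-x}$ and $c\equiv0$. Thus $f(x,y)=\ip{g(x)}{x-y}$.}

\medskip
\noindent{\bf (A3)} {\em There are a point $a\in X$ and a compact set $C\subset X$ such that}
\begin{equation}\label{eq:2.1}
\ip{g(x)}{a-x}>0 \quad \forall x\in X\setminus C.
\end{equation}

No relation between $g$ and $u$ is required. Condition {\bf (A3)} is a standard coercivity condition for existence of solutions; see e.g. \cite[Chapter 2]{FP03}. It implies $a\in C$, and we may take $C$ convex. A compact convex state set with (\ref{eq:2.1}) on its boundary is also covered. Indeed, its interior satisfies {\bf (A3)}, and a short descent move towards $a$ leads there from the boundary. Under {\bf (A1)}--{\bf (A3)}, the solutions of {\bf (P1)} form the compact set
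$$
Z=\{x\in X \mid g(x)=0\}\subseteq C.
$$

\begin{remark}\label{rm:2.1}
{\em The accuracy condition of \cite{Kon20} never holds in this class. Applied to the trajectory $x,y,x,y,\ldots$, it gives $\varphi(x,y)\leq u(y)$ and $\varphi(y,x)\leq u(x)$. Hence $\ip{g(x)-g(y)}{x-y}\geq0$ for close points, and therefore for all points. For $y=a$ and any $x\in X\setminus C$ with $\ip{g(a)}{x-a}\geq 0$, this contradicts (\ref{eq:2.1}).}
\end{remark}

Let $U$ be an open set whose closure is a compact subset of $X$, with $Z\cap\partial U=\varnothing$. We write $\deg(g,U)$ for the Brouwer degree of $g$ on $U$ at zero; see \cite[Section 2.1]{FP03}. By (\ref{eq:2.1}), excision and the linear homotopy to $a-x$, we have
\begin{equation}\label{eq:2.2}
\deg(g,U)=(-1)^{n} \quad \mbox{if } Z\subset U.
\end{equation}
Next, let $U=Q+tB$, where $Q$ is nonempty, compact and convex. The linear homotopies from $g$ to $x-\pi_{Q}(x)$ and then to $x-q$, with $q\in Q$, show that
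\begin{equation}\label{eq:2.3}
\deg(g,U)=1 \quad \mbox{if } \ip{g(x)}{x-\pi_{Q}(x)}\geq0 \quad \forall x\in\partial U.
\end{equation}


\section{Existence of Descent Trajectories}\label{sc:3}

We begin with the main result.

\begin{theorem}\label{thm:3.1}
Suppose that {\bf (A1)}--{\bf (A3)} hold and $n$ is odd. Then from each $x^{0}\in X$ there is a finite descent trajectory that ends at a solution of {\bf (P1)}. In particular, {\bf (P2)} is solvable for each starting state.
\end{theorem}

Its proof requires a description of the states that cannot be reached.

\begin{lemma}\label{lm:3.1}
Suppose that {\bf (A1)} holds, $O\subseteq X\setminus Z$ is open, $K\subseteq X$, and
\begin{equation}\label{eq:3.1}
\ip{g(x)}{p-x}\leq0 \quad \forall x\in O,\ \forall p\in K\cap D(x).
\end{equation}
Then no point $x\in O$ lies on a segment $[p,q]$ with $p,q\in K\cap D(x)$.
\end{lemma}
{\bf Proof.} Suppose that $x$ is such a point and put $x_{t}=x-tg(x)$. For small $t>0$ we have $x_{t}\in O$ and $p,q\in D(x_{t})$. A convex combination of the two inequalities (\ref{eq:3.1}) at $x_{t}$ gives
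$$
t\ip{g(x_{t})}{g(x)}=\ip{g(x_{t})}{x-x_{t}}\leq0.
$$
Dividing by $t$ and letting $t\to0$, we obtain $g(x)=0$, a contradiction. \QED

\begin{proposition}\label{pro:3.1}
Suppose that {\bf (A1)}--{\bf (A3)} hold, $n\geq2$ and $x^{0}\notin Z$. Let $O$ be the set of states reachable from $x^{0}$ by one or more descent moves, and let $O\cap Z=\varnothing$. Then $n$ is even and $K=X\setminus O$ has exactly one compact connected component $H$. This component is convex and satisfies
\begin{equation}\label{eq:3.2}
\ip{g(x)}{p-x}\leq0 \quad \forall x\in X\cap\partial H,\ \forall p\in H.
\end{equation}
If $\inter H=\varnothing$, then $H\subseteq Z$.
\end{proposition}
{\bf Proof.} The descent moves from any given state lead to an open set of states. Hence $O$ is open and nonempty. Clearly $O$ and $K$ satisfy (\ref{eq:3.1}), and $Z\subseteq K$.

\textit{Step 1: The components of $K$ are convex and form a locally finite family.}\\
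Each point of $X$ is the center of a closed ball $B'\subset X$ such that $B'\subset D(x)$ for all $x\in B'$. By Lemma \ref{lm:3.1}, $K\cap B'$ is convex. So the components of $K$ are path connected and closed in $X$, and a compact subset of $X$ meets only finitely many of them.

We now use the Tietze--Nakajima theorem: a closed, connected and locally convex subset of $\R^{n}$ is convex; see \cite{Val64}. Join two points of a component by a path in $K$, and let $Y$ be the convex hull of this path. The theorem applies to the component of $K\cap Y$ that contains the path. Hence the segment between the two points lies in $K$.

Local finiteness has the following consequence. For each component $H$ and each compact set $Y\subset X$ there is $t>0$ such that
\begin{equation}\label{eq:3.3}
x\in Y,\ 0<\dist(x,H)\leq t \quad\Longrightarrow\quad x\in O.
\end{equation}

\textit{Step 2: Each component $H$ satisfies (\ref{eq:3.2}), and $H\subseteq Z$ if $\inter H=\varnothing$.}\\
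By (\ref{eq:3.3}), a point $x\in X\cap\partial H$ is a limit of points of $O$. So (\ref{eq:3.1}) gives (\ref{eq:3.2}) for $p\in H\cap D(x)$, and then for all $p\in H$ by convexity. Now let $\inter H=\varnothing$ and $p\in H$. If a vector $e$ is not parallel to the affine hull of $H$, then $p-te\in O$ for small $t>0$, and (\ref{eq:3.1}) gives $\ip{g(p)}{e}\leq0$ in the limit. Such vectors $e$ are dense, so $g(p)=0$.

We define the {\em index} of $H$ as $\deg(g,U)$, where $U$ is any set as in Section \ref{sc:2} with $U\cap Z=H\cap Z$. It does not depend on $U$ by excision.

\textit{Step 3: A compact component has index $1$.}\\
Take $U=H+tB$ with small $t$, and apply (\ref{eq:3.3}), (\ref{eq:3.1}) and (\ref{eq:2.3}).

\textit{Step 4: If a component $H$ is not compact, then $a\notin H$ and}
\begin{equation}\label{eq:3.4}
p\in H,\ s>0,\ p+s(p-a)\in X \quad\Longrightarrow\quad p+s(p-a)\in H.
\end{equation}
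Since $H$ is closed in $X$, it is not contained in $C$. Hence $\inter H\neq\varnothing$ by Step 2. If $a\in H$, then (\ref{eq:2.1}) and (\ref{eq:3.2}) give $X\cap\partial H\subseteq C$. The set $X\setminus C$ is connected because $n\geq2$, so it lies in $H$. Then $H=X$ by convexity, although $O\neq\varnothing$. Thus $a\notin H$.

Consider the rays from $a$ that meet $\inter H$. Their directions form a connected set. Say that such a ray has type I if it contains a point $p\in\inter H$ followed by a point of $X\setminus H$. Say that it has type II if it meets $(\inter H)\setminus C$. Both conditions are open.

A ray that is not of type I stays in $\inter H$ from its entry for as long as it stays in $X$, so it has type II. On a ray of type I, the last point $b$ of $H$ belongs to $X\cap\partial H$, and $a-b$ is a positive multiple of $p-b$. Then (\ref{eq:3.2}) and (\ref{eq:2.1}) give $b\in C$. Hence $[a,b]\subseteq C$ and the ray is not of type II.

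Rays of type II exist since $H\not\subseteq C$. By connectedness there are no rays of type I. This proves (\ref{eq:3.4}) for $p\in\inter H$, and passing to the limit proves it for all $p\in H$.

\textit{Step 5: A non-compact component has index $0$.}\\
Take an open set $V\supset C$ with compact closure $Y\subset X$. Fix $s>0$ such that $x+s(x-a)\in D(x)$ for all $x\in Y$. Put
$$
U=\{x\in V \mid \dist(x,H)<t\}.
$$
For small $t$ we have $U\cap Z=H\cap Z$ by (\ref{eq:3.3}), and $a\notin\overline{U}$ since $\dist(a,H)>0$. We claim that, for small $t$, $g(x)$ is not a non-negative multiple of $x-a$ at any $x\in\partial U$.

For $x\in\partial V$ this follows from (\ref{eq:2.1}). Otherwise $x\in Y$ and $\dist(x,H)=t$, so $x\in O$ and $g(x)\neq0$. Let $p$ be the point of $\overline{H}$ nearest to $x$, and put $q=p+s(p-a)$. By compactness of $Y$, for all small $t$ we have $p\in X$, $q\in D(x)$ and
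$$
\ip{x-a}{q-x}\geq\|x-a\|\,\bigl(s\|x-a\|-(1+s)t\bigr)>0.
$$
On the other hand, $q\in H$ by (\ref{eq:3.4}), so $\ip{g(x)}{q-x}\leq0$. This proves the claim. The linear homotopy from $g$ to $a-x$ therefore has no zeros on $\partial U$. Since $a\notin\overline{U}$, we get $\deg(g,U)=0$.

\textit{Step 6: The dimension is even.}\\
Finitely many components cover $Z$, and by (\ref{eq:2.2}) their indices add up to $(-1)^{n}$. By Steps 3 and 5, this sum is the number of compact components. Hence $n$ is even and this number is one. \QED

\noindent{\bf Proof of Theorem \ref{thm:3.1}.} For $n\geq3$, apply Proposition \ref{pro:3.1}. For $n=1$ and $x^{0}\notin Z$, (\ref{eq:2.1}) shows that there is a zero of $g$ on the side of $x^{0}$ to which $g(x^{0})$ points. Finitely many short moves lead to the first such zero. \QED

The theorem fails in every even dimension, even for infinite trajectories and non-strict moves.

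\begin{example}\label{ex:3.1}
{\em Let $n$ be even and let $J$ be an orthogonal skew-symmetric matrix. Take $X=3B$, $r\equiv1/2$ and
$$
g(x)=\cos\theta(x)\,x+\sin\theta(x)\,Jx, \qquad \theta(x)=\pi\min\{1,[\|x\|-1]_{+}\}.
$$
Then $\|g(x)\|=\|x\|$, so $Z=\{0\}$. Also $g(x)=-x$ for $\|x\|\geq2$, so {\bf (A3)} holds with any $a\in X$. If $\|x\|\leq1$, then $g(x)=x$, and $f(x,y)\leq0$ implies $\|y\|\geq\|x\|$. If $\|x\|>1$, then $\|y\|>1/2$ for all $y\in D(x)$. Hence $\|x^{k}\|\geq\min\{\|x^{0}\|,1/2\}$ along any admissible trajectory, and {\bf (P2)} has no solution for any $x^{0}\neq0$.}
\end{example}

In this example $g$ is normal to a convex surface. We show that this is so whenever {\bf (P2)} is unsolvable.

\begin{theorem}\label{thm:3.2}
Suppose that {\bf (A1)}--{\bf (A3)} hold and {\bf (P2)} has no solution for some $x^{0}$. Then $n$ is even, and there is a compact convex set $H\subset X$ with nonempty interior that satisfies (\ref{eq:3.2}). If $g$ is continuously differentiable, then in addition:
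\begin{enumerate}
\item[(i)] $\dv g>0$ at some point of $X$;
\item[(ii)] at each $x\in\partial H\setminus Z$, the bilinear form $\ip{g'(x)\,\cdot}{\cdot}$ is symmetric on $g(x)^{\perp}$.
\end{enumerate}
\end{theorem}
{\bf Proof.} By Theorem \ref{thm:3.1}, $n$ is even. Take an open convex set $V\supset C\cup\{x^{0}\}$ with compact closure in $X$. Take $\rho>0$ such that $2\rho<\dist(C,\partial V)$ and $\rho<r(x)$ on $\overline{V}$. Apply Proposition \ref{pro:3.1} to the state set $V$ and the constant radius $\rho$, and let $O$, $K$, $H$ be the resulting sets. Descent moves below refer to this restricted problem.

\textit{Step 1: The set $H$ has interior points.}\\
Suppose it has none. Then $H\subseteq Z\subseteq C$. Put $h(x)=\dist(x,H)$. If $p,q\in K$ and $\|p-q\|<2\rho$, then Lemma \ref{lm:3.1}, applied first to the midpoint and then to the two halves, gives $[p,q]\subseteq K$. Hence all points with $0<h(x)<2\rho$ belong to $O$. It follows that $f(x,p)>0$ whenever $x\notin H$, $p\in H$ and $\|x-p\|\leq\rho$. Otherwise, a trajectory to $x$ followed by the move $(x\to p)$ would solve {\bf (P2)}.

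By compactness we can therefore choose numbers $t_{k}\searrow0$, with $t_{1}<\min\{\rho,h(x^{0})\}$, such that no descent move leads from $\{h\geq t_{k}\}$ into $\{h\leq t_{k+1}\}$. The compact sets $W_{k}=\{t_{k+1}\leq h\leq t_{k}\}$ lie in $O$. Take a descent trajectory from $x^{0}$ to a point $y\in W_{k+1}$, and keep only its part after the last visit to $\{h\geq t_{k}\}$. This part starts in $W_{k}$, has at least one move, and stays in $\{h<t_{k}\}$. Its end point may be replaced by any point near $y$.

Thus there are finite sets $P_{k}\subset W_{k}$ such that every point of $W_{k+1}$ is reached from $P_{k}$ within $\{h<t_{k}\}$. By K\"onig's lemma, there is an infinite descent trajectory from $x^{0}$ through $P_{1},P_{2},\ldots$ along which $h\to0$. It solves {\bf (P2)}, a contradiction.

\textit{Step 2: Assertion (i) holds.}\\
For small $t$, the boundary of $H+tB$ lies in $O$, and $\ip{g(x)}{x-\pi_{H}(x)}\geq0$ on it. If $\dv g\leq0$ everywhere, the divergence theorem forces equality here. Take $b\in\partial H$ with a unique outer unit normal $\nu$, and put $x=b+t\nu$. Then $g(x)\neq0$ and $g(x)\perp\nu$. Also
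$$
\ip{g(x)}{p-b}=\ip{g(x)}{p-x}\leq0
$$
for $p\in H$ near $b$. So $g(x)$ gives another outer normal at $b$, a contradiction.

\textit{Step 3: Assertion (ii) holds.}\\
Let $x\in\partial H\setminus Z$. Direct the last coordinate axis from an interior point of $H$ to $x$, so that $g_{n}(x)>0$. Near $x$, the set $\partial H$ is the graph of a concave Lipschitz function. By (\ref{eq:3.2}), its partial derivatives equal $-g_{i}/g_{n}$ almost everywhere. Hence this function is of class $C^{1}$, and then of class $C^{2}$. The form in (ii) is a multiple of the second fundamental form of the graph, so it is symmetric. \QED

\begin{corollary}\label{cor:3.1}
Under {\bf (A1)}--{\bf (A3)}, Problem {\bf (P2)} is solvable for all starting states if $g$ is continuously differentiable and $\dv g\leq0$. For $n\geq4$, the same is true for a residual set of smooth mappings $g$ in the Whitney topology.
\end{corollary}
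{\bf Proof.} The first claim follows from (i). For the second, consider the pairs $(v,A)$ such that either $v=0$ or the matrix $A$ is symmetric on $v^{\perp}$. They form an algebraic set of codimension $\min\{n,(n-1)(n-2)/2\}\geq3$. By the jet transversality theorem \cite{Hir76}, for a residual set of mappings its preimage under $(g,g')$ is a finite union of submanifolds of codimension at least three. It cannot contain $\partial H$, as (ii) would require. \QED

The generic statement is in the spirit of the accessibility theorems of Chow \cite{Cho39} and Lobry \cite{Lob72}, which rely on non-integrability. Theorem \ref{thm:3.1} needs neither genericity nor smoothness.

Theorem \ref{thm:3.1} also justifies a random descent method (RDM) that evaluates $g$ only at the current state. It combines the sampling rule of \cite{FM01} with marked iterates as in \cite{Kon20}.

\medskip
\noindent{\bf Method (RDM).} Choose $\{\varepsilon_{l}\}\searrow0$ and an open convex set $V\supset C\cup\{x^{0}\}$ with compact closure in $X$. Put $z^{0}=x^{0}$ and $l=1$.

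At iteration $k=0,1,\ldots$, if $\|g(z^{k})\|<\varepsilon_{l}$, put $x^{l}=z^{k}$ and increase $l$ by one. Draw $y$ uniformly from $D(z^{k})\cap V$. Put $z^{k+1}=y$ if $f(z^{k},y)<0$, and $z^{k+1}=z^{k}$ otherwise.

\begin{corollary}\label{cor:3.2}
Suppose that {\bf (A1)}--{\bf (A3)} hold and $n$ is odd. Then, almost surely, the sequence $\{x^{l}\}$ of (RDM) is infinite and all its limit points solve {\bf (P1)}.
\end{corollary}
{\bf Proof.} Fix $\varepsilon>0$. From each $x\in\overline{V}$, a finite descent trajectory leads through $V$ to $Z$. This follows from Theorem \ref{thm:3.1} for $V$, after a move towards $a$ if $x\in\partial V$. Small perturbations of its points give descent trajectories ending in $\{\|g\|<\varepsilon\}$, and each draw has density at least $1/\vol V$ on $D(z^{k})\cap V$. By compactness of $\overline{V}$, there are $m$ and $\kappa>0$ such that, from any state, (RDM) enters $\{\|g\|<\varepsilon\}$ within $m$ iterations with probability at least $\kappa$. So each $x^{l}$ is almost surely defined, and $g(x^{l})\to0$. \QED


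\section{Bounds on the Number of Moves}\label{sc:4}

One might expect the trajectories of Theorem \ref{thm:3.1} to become arbitrarily long when $g$ is very irregular. This does not happen under the following barrier type version of {\bf (A3)}.

\medskip
\noindent{\bf (A3${}'$)} {\em The set $X$ has finite diameter $d$, the radius $r\leq d$ is constant, and for every $a\in X$ there is a compact set $C\subset X$ that satisfies (\ref{eq:2.1}).}
\medskip

Example \ref{ex:3.1} satisfies {\bf (A3${}'$)}, so parity remains essential.

\begin{theorem}\label{thm:4.1}
Suppose that {\bf (A1)}, {\bf (A2)} and {\bf (A3${}'$)} hold and $n$ is odd. Then from each $x^{0}\in X$ a solution of {\bf (P1)} can be reached by at most
$$
n\,(32\,d/r)^{(n+5)/2}
$$
descent moves.
\end{theorem}
{\bf Proof.} For $n=1$, at most $d/r+1$ moves are needed, so let $n\geq3$. Put
$$
N=d/r, \qquad m=\lceil5N\rceil, \qquad T=2m^{2}+3\leq75N^{2}.
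$$
Let $A_{j}$ be the set of states from which $Z$ can be reached by at most $j$ descent moves, and let $E_{j}$ be its closure in $X$. Then $Z=E_{0}\subseteq E_{1}\subseteq\ldots$ and
\begin{equation}\label{eq:4.1}
\ip{g(x)}{p-x}\leq0 \quad \forall x\in X\setminus E_{j+1},\ \forall p\in E_{j}\cap D(x).
\end{equation}
Hence Lemma \ref{lm:3.1} gives
\begin{equation}\label{eq:4.2}
p,q\in E_{j},\ \|p-q\|<r \quad\Longrightarrow\quad [p,q]\subseteq E_{j+1}.
\end{equation}

\textit{Step 1: If $[p,q]\subseteq E_{j}$, $x\in E_{j}$, $\|x-p\|\leq r/2$ and $y=(p+x)/2$, then $[q,y]\subseteq E_{j+T-1}$.}\\
For $i=0,\ldots,m$ put
$$
P(i,h)=q+(i/m)(p-q)+h(x-p).
$$
Consider the symmetric random walk that starts at $i$ and is absorbed at $0$ and $m$. Let $h_{k}(i)$ be the probability that it is at $m$ at time $k$. We claim that $P(i,h_{k}(i))\in E_{j+k}$. This is clear for $k=0$ and for $i\in\{0,m\}$. For $0<i<m$, the point $P(i,h_{k+1}(i))$ is the midpoint of the two points $P(i\pm1,h_{k}(i\pm1))$. Their distance is at most $2d/m+r/2<r$, so the claim follows from (\ref{eq:4.2}) by induction.

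The walk is absorbed at $m$ with probability $i/m$, and its mean absorption time is $i(m-i)$. For $k=2m^{2}$, Markov's inequality gives
$$
h_{k}(i)\geq\frac{i}{m}-\frac{i(m-i)}{k}\geq\frac{i}{2m}.
$$
So $P(i,i/(2m))$ lies between $P(i,0)$ and $P(i,h_{k}(i))$, and it belongs to $E_{j+k+1}$ by (\ref{eq:4.2}). These points divide $[q,y]$ into pieces of length at most $d/m<r$. One more application of (\ref{eq:4.2}) completes the step.

\smallskip
Let $\delta$ be the volume of a cap of height $r/8$ in a ball of radius $d$. We call a pair $(Q,k)$ {\em admissible} if $k\geq0$ is an integer, $Q$ is compact and convex, and
$$
Q\subseteq E_{kT}, \qquad \vol(Q+dB)\geq k\delta.
$$
We call it {\em terminal} if, in addition, no point $x\in E_{kT+1}$ satisfies $r/4\leq\dist(x,Q)\leq r/2$.

\textit{Step 2: Each admissible pair has $k\leq n(32N)^{(n+1)/2}$, and each $z\in Z$ lies in the set $Q$ of some terminal pair.}\\
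Put $\omega_{n}=\vol B$ and $h=r/8$. The cap contains a cone of height $h$ and base radius $\sqrt{dh}$, so $\delta\geq\omega_{n-1}h(dh)^{(n-1)/2}/n$. Also $\vol(Q+dB)\leq\omega_{n}(2d)^{n}$ and $\omega_{n}\leq2\omega_{n-1}$. This gives the bound on $k$.

The pair $(\{z\},0)$ is admissible. Suppose that an admissible pair $(Q,k)$ is not terminal, and let $x$ be a point that shows this. Put
$$
y=(\pi_{Q}(x)+x)/2, \qquad Q'=\conv(Q\cup\{y\}).
$$
Step 1 gives $Q'\subseteq E_{(k+1)T}$. Since $\dist(y,Q)\geq r/8$, the ball $y+dB$ has a cap of height $r/8$ beyond a supporting hyperplane of $Q+dB$. Hence $(Q',k+1)$ is admissible. As $k$ is bounded, repeating this enlargement leads to a terminal pair.

\textit{Step 3: If $(Q,k)$ is terminal and $U=Q+(r/4)B$, then either $X\subseteq U$, or $\overline{U}\subset X$ and $\deg(g,U)=1$.}\\
Points of $X\cap\partial U$ are outside $E_{kT+1}$. By (\ref{eq:4.1}), they satisfy $g(x)\neq0$ and $\ip{g(x)}{x-\pi_{Q}(x)}\geq0$. The set $Q$ lies in the convex hull of finitely many points of $X$. So {\bf (A3${}'$)} gives a compact set $C'\subset X$ with
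\begin{equation}\label{eq:4.3}
\ip{g(x)}{p-x}>0 \quad \forall x\in X\setminus C',\ \forall p\in Q.
\end{equation}
Therefore $X\cap\partial U=C'\cap\partial U$ is both open and closed in the connected set $\partial U$. If it is empty, then $X\subseteq U$. Otherwise $\overline{U}\subset X$ and (\ref{eq:2.3}) applies.

\textit{Step 4: The case $X\subseteq U$ occurs for some terminal pair.}\\
Suppose not. We select terminal pairs $(Q_{i},k_{i})$, with sets $U_{i}=Q_{i}+(r/4)B$, one after another. While $Z\not\subseteq U_{1}\cup\ldots\cup U_{i-1}$, consider the terminal pairs whose set $Q$ contains an uncovered point of $Z$, and select one with the largest $k$. Then $k_{1}\geq k_{2}\geq\ldots$

Let $l<i$. The set $Q_{i}$ lies in $E_{k_{l}T}$, so none of its points has distance from $Q_{l}$ in $[r/4,r/2]$. It is connected and contains a point outside $U_{l}$. Hence $\dist(Q_{i},Q_{l})>r/2$, and $U_{i}\cap U_{l}=\varnothing$.

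Each $U_{i}\subset X$ contains a ball of radius $r/4$, so the selection stops. We obtain finitely many disjoint sets of degree $1$ that cover $Z$. This contradicts (\ref{eq:2.2}), since $n$ is odd.

\textit{Step 5: For the pair from Step 4, $X=A_{kT+3}$.}\\
Take $x\in X\setminus Q$ and put $p=\pi_{Q}(x)$. The ray from $p$ through $x$ contains a point $x'\in X\setminus C'$ beyond $x$. We have $\|x'-p\|=\dist(x',Q)<r/4$. So $x'\in E_{kT+1}$ by (\ref{eq:4.1}) and (\ref{eq:4.3}), and then $x\in E_{kT+2}$ by (\ref{eq:4.2}). Thus $A_{kT+2}$ is dense in $X$. The descent moves from any state outside $Z$ lead to a nonempty open set, which must meet $A_{kT+2}$. Finally,
$$
kT+3\leq75N^{2}\,n(32N)^{(n+1)/2}+3\leq n(32N)^{(n+5)/2}.
$$
\QED

\begin{remark}\label{rm:4.1}
{\em Rule (\ref{eq:4.2}) reflects the fact that one of two opposite short moves is never unprofitable. The same choice of a sign drives the game for motion by curvature in \cite{KS06}, which also has the time scale $(d/r)^{2}$. The use of parallel bodies and caps in Step 2 is related to Dudley's approximation of convex sets \cite{Dud74}.}
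\end{remark}

The exponent in Theorem \ref{thm:4.1} exceeds the best possible one by at most two. To show this, we hide all the useful moves in a long thin tube. This device was used for Brouwer fixed points in \cite{HPV89}.

\begin{theorem}\label{thm:4.2}
Let $n\geq2$ and $X=B$. There is $\kappa_{n}>0$ with the following property. For each sufficiently small $r$ there are a problem satisfying {\bf (A1)}, {\bf (A2)} and {\bf (A3${}'$)} and a state $x^{0}$ such that every finite solution of {\bf (P2)} has at least $\kappa_{n}r^{-(n+1)/2}$ moves.
\end{theorem}
{\bf Proof.} Put $m=\lfloor1/(8n\sqrt{r})\rfloor$, $h=1/(4nm)$ and $M=m^{n+1}$. We assume $m\geq2$. Note that $h^{2}\geq4r$.

\textit{Step 1: There is a long polygonal line that keeps away from the convex hull of its past.}\\
Consider the points
$$
p(i,l)=\bigl(hi,\ h^{2}(l-\|i\|^{2})\bigr), \qquad i\in\{1,\ldots,m\}^{n-1},\quad l\in\{1,\ldots,m^{2}\}.
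$$
Their norms are less than $1/4$. Order them as $p_{1},\ldots,p_{M}$ so that $l$ never decreases and consecutive pairs $(i,l)$ differ by one in a single coordinate. Define $p_{M+1}$ by increasing the last coordinate of $p_{M}$ until the norm equals $0.8$. We claim that
\begin{equation}\label{eq:4.4}
\dist\bigl([p_{j},p_{j+1}],\ \conv\{p_{1},\ldots,p_{j-1}\}\bigr)\geq2r, \qquad j=2,\ldots,M.
\end{equation}
Write $x=(x',x_{n})$, define $\xi$ by $h\xi=(p_{j}'+p_{j+1}')/2$, and put
$$
\psi(x)=x_{n}+2h\ip{\xi}{x'}-h^{2}\|\xi\|^{2}.
$$
Then $\psi(p(i,l))=h^{2}(l-\|i-\xi\|^{2})$. Let $l$ be the level of $p_{j}$. If $i$ changes along the segment, then $\psi=h^{2}(l-1/4)$ on it, whereas $\psi\leq h^{2}(l-5/4)$ at the earlier points. Otherwise $\psi\geq h^{2}l$ on the segment and $\psi\leq h^{2}(l-1)$ at the earlier points. Since $\|\nabla\psi\|\leq2$, this proves (\ref{eq:4.4}).

\textit{Step 2: There is a field that repels from the growing hulls.}\\
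Put
$$
P_{j}=\conv\{p_{1},\ldots,p_{j}\}+(jr/M)\overline{B}, \quad j=1,\ldots,M,
$$
and $P_{M+1}=P_{M+2}=X$. The open sets $(\inter P_{j+2})\setminus P_{j}$, $j=1,\ldots,M$, cover $X\setminus P_{1}$. Take a subordinate partition of unity $\{\chi_{j}\}$ and put
$$
w(x)=\sum_{j}\chi_{j}(x)\bigl(x-\pi_{P_{j}}(x)\bigr).
$$
We have $\ip{w(x)}{p_{1}-x}<0$, so $w$ has no zeros. If $x\notin P_{k+1}$, then only terms with $j\geq k$ are present. Hence, for $k<M$,
\begin{equation}\label{eq:4.5}
\ip{w(x)}{p-x}<0 \quad \forall x\in X\setminus P_{k+1},\ \forall p\in P_{k}.
\end{equation}

\textit{Step 3: This field can be completed so that $Z\subset P_{2}$.}\\
Let $\Gamma$ be the open $(r/M)$-neighborhood of the line $p_{1}\ldots p_{M+1}$. The set
$$
W=(\inter P_{2})\cup\Gamma\cup\{x \mid 3/4<\|x\|<1\}
$$
is open and connected, and $X\setminus W$ is compact. Take a continuous mapping $g_{0}$ on $X$ that equals $w$ on $X\setminus W$ and equals $-x$ for $\|x\|\geq0.9$. Its zeros form a compact subset of $W\cap0.9B$. By smoothing and Sard's theorem, we may modify $g_{0}$ near this subset so that it has finitely many zeros.

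Since $n\geq2$, homeomorphisms with compact support in $W$ act transitively on finite tuples of distinct points of $W$. Take such a homeomorphism $\Phi$ for which $\Phi^{-1}$ sends all the zeros of $g_{0}$ into $\inter P_{2}$, and put $g=g_{0}\circ\Phi$. Then $Z\subset P_{2}$ and $g=w$ outside $W$. Also $g(x)=-x$ near $\partial X$, which gives {\bf (A3${}'$)}.

\textit{Step 4: For $2\leq k<M$, no move with $f\leq0$ leads from $x\notin P_{k+1}$ into $P_{k}$.}\\
For $x\notin W$ this follows from (\ref{eq:4.5}). If $\|x\|>3/4$, then $\dist(x,P_{k})>r$. In the remaining case, $x$ is within $r/M$ of some segment $[p_{j},p_{j+1}]$. Then $x\in P_{j+1}$, so $k\leq j-1$, and (\ref{eq:4.4}) gives $\dist(x,P_{k})\geq r$.

Hence a trajectory from $x^{0}\notin P_{M}$ to $Z$ has at least $M-1$ moves. \QED


\section{Move Costs and Other Modifications}\label{sc:5}

Coercivity cannot be replaced by compactness of the state set. Indeed, multiply the closed ball of Example \ref{ex:3.1} by $[0,1]$ and let $g$ ignore the new coordinate. This gives an odd-dimensional problem in which {\bf (P1)} is solvable and {\bf (P2)} is not.

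We now relax {\bf (A2)}. A trajectory from Theorem \ref{thm:3.1} is finite and strictly profitable. So it still solves {\bf (P2)} when sufficiently small non-negative costs are added, but the allowed costs depend on $g$ and $x^{0}$. The following assumptions lead to an explicit statement.

\medskip
\noindent{\bf (B1)} {\em Condition {\bf (A1)} holds, $r$ is constant, $X\subseteq LB$ for some $L>0$, and for some $\lambda>0$}
$$
f(x,y)\leq f_{\lambda}(x,y):=\ip{g(x)}{x-y}+\tfrac{\lambda}{2}\|x-y\|^{2} \quad \forall x\in X,\ \forall y\in D(x).
$$

\noindent{\bf (B2)} {\em For each $a\in X$, we have $f_{\lambda}(x,a)<0$ for all $x$ outside some compact subset of $X$.}
\medskip

The inequality in {\bf (B1)} holds with $g(x)=-\nabla_{y}f(x,x)$ whenever $f(x,x)=0$ and $f(x,\cdot)$ has a $\lambda$-Lipschitz gradient. So it admits smooth nonlinear estimates and quadratic costs. If $f(x,\cdot)$ is also convex, then $\|g(x)\|<\varepsilon$ implies $f(x,y)\geq-\varepsilon\|y-x\|$ on $D(x)$. That is, $x$ solves {\bf (P1)} approximately.

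\begin{theorem}\label{thm:5.1}
Suppose that {\bf (B1)} and {\bf (B2)} hold, $n$ is odd and $\varepsilon>\lambda L$. Then from each $x^{0}\in X$ there is a finite descent trajectory to a state $x$ with $\|g(x)\|<\varepsilon$.
\end{theorem}
{\bf Proof.} We may take $f=f_{\lambda}$. Condition {\bf (B2)} implies {\bf (A3)}. For $n=1$, short moves along $g$ suffice, so let $n\geq3$.

Suppose that $\|g\|\geq\varepsilon$ at $x^{0}$ and on the nonempty open set $O$ of states reachable from it. Let $R$ be the closure of $O$ in $X$, let $K=X\setminus R$, and let $P$ be the closure of $K$ in $\R^{n}$. Then $Z\subset K$. Put $\rho=\varepsilon/\lambda>L$, and $\nu=g/\|g\|$ on $R$. By continuity, no descent move leads from $R$ into $K$. Hence
\begin{equation}\label{eq:5.1}
\ip{\nu(x)}{p-x}\leq\frac{\|p-x\|^{2}}{2\rho} \quad \mbox{if } x\in R,\ p\in P,\ \|p-x\|<r.
\end{equation}

\textit{Step 1: The set $P$ is a compact subset of $X$.}\\
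Suppose that $R$ is compact, and let $x$ be its point of largest norm. By (\ref{eq:5.1}), $R$ contains all points of the ball $x+\rho\nu(x)+\rho B$ that are close to $x$. Since $\rho>\|x\|$, some of them have norm greater than $\|x\|$, which is impossible. So $\overline{O}$ meets $\partial X$.

If $b\in\overline{O}\cap\partial X$, then {\bf (B2)} shows that every $a\in X$ with $\|a-b\|<r$ belongs to $O$. Thus $\overline{O}\cap\partial X$ is open and closed in the connected set $\partial X$. It equals $\partial X$, and so $P\cap\partial X=\varnothing$.

\textit{Step 2: For small $\tau>0$, the projection $\pi_{P}$ is single-valued on the closure of $U=P+\tau B$, with local Lipschitz constant $(1-\tau/\rho)^{-1}$.}\\
Let $x$ be a point of $P$ nearest to $y\notin P$. Then $x\in\partial P\subseteq R$. If $\ip{\nu(x)}{e}>0$ and $t>0$ is small, there are descent moves from $x-te$ to all points near $x$, including points of $K$. Hence $x-te\in K$, which implies $\ip{y-x}{e}\geq0$. It follows that
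\begin{equation}\label{eq:5.2}
y-x=\|y-x\|\,\nu(x).
\end{equation}
We now argue as for sets of positive reach \cite{Fed59}. Let $y,y'\in\overline{U}$ satisfy $\|y-y'\|+2\tau<r$, and let $x,x'$ be nearest points of $P$ for them. By (\ref{eq:5.1}) and (\ref{eq:5.2}), both $\ip{y-x}{x'-x}$ and $\ip{y'-x'}{x-x'}$ are at most $\tau\|x-x'\|^{2}/(2\rho)$. Adding these inequalities gives
$$
(1-\tau/\rho)\|x-x'\|\leq\|y-y'\|.
$$

\textit{Step 3: For small $\tau$, we have $\deg(g,U)\geq0$.}\\
Take $\sigma\in(L,\rho)$ and put $\Phi(y)=(1-\tau/\sigma)\pi_{P}(y)$. For $y\in\partial U$ and $x=\pi_{P}(y)$, (\ref{eq:5.2}) gives
$$
\ip{y-\Phi(y)}{\nu(x)}\geq\tau-\tau L/\sigma>0.
$$
For small $\tau$ we also have $\ip{g(y)}{\nu(x)}>0$, by uniform continuity of $g$ near $P$. Hence $\deg(g,U)=\deg(I-\Phi,U)$. By Step 2, $\Phi$ is a local contraction. So its fixed points are isolated and have index $1$, and the degree is non-negative.

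Since $Z\subset U$ and $n$ is odd, this contradicts (\ref{eq:2.2}). \QED

The accuracy $\lambda L$ depends neither on $n$ nor on $r$. It is optimal up to an absolute constant.

\begin{example}\label{ex:5.1}
{\em Let $n\geq3$, $X=3B$ and $x=(w,z)\in\R^{2}\times\R^{n-2}$. Let $J$ be the rotation of the plane by a right angle. Put
\begin{align*}
v(x)&=-(\|w\|^{2}-1)^{2}-\|z\|^{2},\\
g(x)&=\nabla v(x)+[v(x)+1/4]_{+}(Jw,0)-\frac{[\|x\|-2]_{+}}{3-\|x\|}\,x,
\end{align*}
and $f=f_{\lambda}$ with $\lambda=104$. The last term of $g$ ensures {\bf (B2)} and vanishes on the compact set $R=\{v\geq-1/2\}$. The first two terms are orthogonal and have no common zero in $R$. So $\|g\|\geq\kappa>0$ on $R$, where $\kappa$ does not depend on $n$.

We have $\nabla^{2}v\succeq-\lambda I$ on $X$. Hence, if $-1/2\leq v(x)\leq-1/4$, then $f(x,y)\leq0$ implies $v(y)\geq v(x)$. If $v(x)>-1/4$ and $r$ is small, then $D(x)\subset R$. So no trajectory leaves $R$. After rescaling, we obtain for all $\lambda$ and $L$ a problem and a starting state from which $\|g\|$ cannot be brought below $\kappa\lambda L/312$.}
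\end{example}

Smooth curves with $\ip{g(x)}{\dot x}\geq0$ cannot leave this set $R$ either. So Theorem \ref{thm:3.1} has no analogue in continuous time. It depends on moves of positive length, although they may be arbitrarily short.


\section{Examples of Applications}\label{sc:6}

We give two models in which the mapping $g$ is in general neither potential nor monotone.

\begin{example}\label{ex:6.1} {\bf (Price adjustment in exchange economies).}
{\em Consider an economy with $\ell\geq2$ goods. Let $X$ be the set of positive price vectors whose coordinates sum to one. It is open in an affine space of dimension $n=\ell-1$. We make the standard assumptions on the excess demand $\zeta:X\to\R^{\ell}$: it is continuous and bounded below, $\ip{p}{\zeta(p)}=0$, and $\|\zeta(p)\|\to\infty$ as $p\to\partial X$.

The market knows only the current excess demand. It accepts a price change $(p\to q)$ if
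\begin{equation}\label{eq:6.1}
\|q-p\|<r, \qquad \sum_{i=1}^{\ell}\zeta_{i}(p)(q_{i}-p_{i})>0,
\end{equation}
where $r\leq1$. The second inequality is the law of supply and demand in aggregate form.

Let $g(p)$ be the projection of $\zeta(p)$ onto the subspace parallel to $X$. The zeros of $g$ are the Walrasian equilibria, and (\ref{eq:6.1}) describes the descent moves. For each $a\in X$ we have $\ip{g(p)}{a-p}=\ip{\zeta(p)}{a}\to+\infty$ as $p\to\partial X$. So {\bf (A3${}'$)} holds with $d=\sqrt{2}$. By Theorem \ref{thm:4.1}, {\em if $\ell$ is even, then in every such economy and from any initial prices, an exact equilibrium can be reached by at most $\ell\,(46/r)^{(\ell+4)/2}$ changes of the form (\ref{eq:6.1}).}

Now let $\ell$ be odd and let $a$ be the center of $X$. Near $a$, take for $g$ a scaled copy of the mapping of Example \ref{ex:3.1}. It equals $p-a$ close to $a$ and equals $a-p$ outside a small ball. Further out, pass by convex combinations to the projection of the Cobb--Douglas excess demand $\zeta^{0}_{i}(p)=1/(\ell p_{i})-1$. No new zeros appear, since $\ip{\zeta^{0}(p)}{a-p}>0$ for $p\neq a$. Then $\zeta_{i}(p)=g_{i}(p)-\ip{g(p)}{p}$ satisfies the standard assumptions.

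By Mas-Colell's theorem \cite{Mas77}, for any such $\zeta$ and any compact subset of $X$, there is an exchange economy with continuous, monotone and strictly convex preferences whose excess demand agrees with $\zeta$ on this subset and has the same zeros. We take a subset that contains a neighborhood of $a$. As in Example \ref{ex:3.1}, for small $r$, no sequence of changes (\ref{eq:6.1}) from $p^{0}\neq a$ approaches the unique equilibrium of this economy.

The positive statement concerns the existence of a trajectory. It therefore does not conflict with the impossibility results of \cite{Saa85} for iterative rules based on local information.}
\end{example}

\begin{example}\label{ex:6.2} {\bf (Concave games).}
{\em Let player $i$ choose $x_{i}$ in a polytope with nonempty interior, given by affine inequalities $s_{ij}(x_{i})\geq0$, $j=1,\ldots,m_{i}$, one for each facet. Let the payoff $u_{i}(x)$ be of class $C^{2}$ on the product of the polytopes and concave in $x_{i}$. For $\mu>0$, define on the interior $X$ of this product
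$$
g_{i}(x)=\nabla_{x_{i}}\Bigl(u_{i}(x)+\mu\sum_{j}\ln s_{ij}(x_{i})\Bigr).
$$
A joint move has $f\leq0$ if the first order gains that the players expect from their own changes, in the regularized payoffs, have a non-negative sum.

The logarithmic terms contribute $\mu\sum_{i,j}(s_{ij}(a_{i})/s_{ij}(x_{i})-1)$ to $\ip{g(x)}{a-x}$. This gives {\bf (A3${}'$)} for any constant $r\leq d$. It also shows that at a zero of $g$, player $i$ can gain at most $\mu m_{i}$ by deviating in the original game. Concavity gives $\dv g\leq0$. So by Corollary \ref{cor:3.1}, Problem {\bf (P2)} is solvable from every profile in $X$, in every dimension. In odd dimensions the bound of Theorem \ref{thm:4.1} holds uniformly in the payoffs and in $\mu$.}
\end{example}


\section{Conclusions}

For linear estimates and free moves in odd dimensions, the usual existence condition for the stationary problem already makes the dynamic problem solvable, by a finite trajectory. In even dimensions, a convex surface normal to the field is the only possible obstruction. Under a barrier type condition in odd dimensions, the worst case number of moves lies between the orders $(d/r)^{(n+1)/2}$ and $(d/r)^{(n+5)/2}$, and quadratic costs limit the attainable accuracy to the order $\lambda L$. The exact exponent remains open. Our bounds concern the shortest trajectory, and we do not estimate how long a method with only local information needs to find one.


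\end{document}
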